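\documentclass[a4paper]{article}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{problem}{Problem}[section]
\newcommand{\eps}{\epsilon}

\title{Testing the Bradley--Terry condition from a single vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of the theorem of Georgakopoulos and Tyros that the Bradley--Terry condition is easily $L_1$--testable. The weights at any one vertex determine a candidate model, and it suffices to compare the input with this candidate on $\lceil 1/\eps\rceil$ random pairs.
\end{abstract}

\section{Introduction}

Consider $n$ players, and let $p_{xy}=1-p_{yx}$ be the chance that $x$ wins a match against $y$. These numbers form a \emph{Bradley--Terry model} \cite{BT,Zer} if the players have scores $a(x)>0$ with
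\begin{equation}\label{bt}
p_{xy}=\frac{a(x)}{a(x)+a(y)},\qquad\text{that is,}\qquad \frac{p_{xy}}{p_{yx}}=\frac{a(x)}{a(y)},
\end{equation}
for all $x,y$. Georgakopoulos and Tyros \cite{GT} proved that reading $O(1/\eps)$ of the $p_{xy}$ is enough to tell such a model from an input that is $\eps$-far from every such model.

Their proof characterises \eqref{bt} by an identity on triangles, and introduces a discrepancy that measures its failure. It bounds the cost of repairing the triangles at a vertex by their discrepancies, averages over the vertices to obtain a removal lemma, and finally samples triangles. A similar averaging proves the coboundary expansion of the complete $2$-complex \cite{LM}, from which Kaufman and Lubotzky \cite[Sections 2.3 and 3.1]{KL} derived the analogous tester over $\mathbb F_2$.

The purpose of this note is to show that the discrepancy, the repair estimate and the removal lemma can all be dropped. We write down one Bradley--Terry model, which equals the input whenever the input is a model. An input that is far from all models is in particular far from this one, so it only remains to test two matrices for equality. The resulting tester has the same one-sided error and the same $O(1/\eps)$ complexity as that of \cite{GT}, and its analysis does not involve triangles.

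The ingredients are known. The scores we use appear in \cite[Proposition 2.1]{GT}, and correspond to the `local view' of \cite{KL}. Checking a hypothesis on random samples is the passage from learning to testing of Goldreich, Goldwasser and Ron \cite{GGR}. Taking the hypothesis from a single vertex is the idea of the biclique tester, the first example of the `enforce-and-test' approach in Ron's survey \cite[Section 4.1]{Ron}. Our contribution is the observation that this approach gives the whole theorem of \cite{GT}.

\section{Preliminaries}

\subsection{Property testing}

Our inputs are \emph{stochastic tournaments}: matrices $P=(p_{xy})_{x,y\in V}$ of weights satisfying $p_{xy}+p_{yx}=1$, where $V$ is a given set of $n\ge2$ vertices. In particular $p_{xx}=1/2$. Until Section~\ref{secBoundary} all weights lie in $(0,1)$. This is the setting of the proofs in \cite{GT}, which divide by the weights.

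We say that $P$ is \emph{$\eps$-far} from a property if every stochastic tournament $B=(b_{xy})$ on $V$ with that property satisfies
\[
\sum_{\{x,y\}}|p_{xy}-b_{xy}|\ge\eps n^2 .
\]
A \emph{one-sided $\eps$-tester} is a randomised algorithm that queries entries of $P$, always accepts if $P$ has the property, and rejects with probability at least $2/3$ if $P$ is $\eps$-far from it. As in \cite{GT}, which follows \cite{BRY}, a property is \emph{easily $L_1$--testable} if for each $\eps\in(0,1)$ it has such a tester, with a number of queries bounded by a polynomial in $1/\eps$ that does not depend on $n$.

\subsection{Stochastic tournaments}

The Markov chain of $P$ moves from $x$ to $y\neq x$ with probability $p_{xy}/n$, and otherwise stays at $x$. Thus it is \emph{reversible} if some probability distribution $\pi$ on $V$ satisfies $\pi_xp_{xy}=\pi_yp_{yx}$ for all $x,y$. A triangle $xyz$ is \emph{balanced} if $p_{xy}p_{yz}p_{zx}=p_{xz}p_{zy}p_{yx}$. We allow repeated vertices, in which case the identity is automatic.

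\begin{proposition}\label{equiv}
For a stochastic tournament $P$, the following are equivalent:
\begin{enumerate}[(i)]
\item $P$ is a Bradley--Terry model;
\item the Markov chain of $P$ is reversible;
\item all triangles are balanced;
\item for some vertex $r$, all triangles through $r$ are balanced.
\end{enumerate}
\end{proposition}

This is \cite[Proposition 2.1]{GT}, where it is traced to Rajkumar and Agarwal \cite{RA} and to Kolmogorov's criterion. We need it only to know that a tester for (i) also tests (ii)--(iv), and we include the standard verification.

\begin{proof}
Put $\rho_{xy}=p_{xy}/p_{yx}$. The equations in (ii) read $\pi_y=\rho_{xy}\pi_x$. They force every entry of $\pi$ to be positive, and they are \eqref{bt} with $\pi$ proportional to $1/a$. So (i) and (ii) are equivalent.

A triangle $xyz$ is balanced exactly when $\rho_{xy}=\rho_{xz}/\rho_{yz}$. This identity follows from \eqref{bt}, so (i) implies (iii), which implies (iv). For $z=r$ the identity is \eqref{bt} with $a(x)=\rho_{xr}$, so (iv) implies (i).
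\end{proof}

\begin{theorem}[Georgakopoulos and Tyros \cite{GT}]\label{main}
Conditions (i)--(iv) are all easily $L_1$--testable, with $O(1/\eps)$ queries.
\end{theorem}

The next section contains the entire proof. Section~\ref{secBoundary} is a supplement on weights equal to $0$ or $1$, which the definitions of \cite{GT} admit but its proofs do not cover.

\section{Proof of Theorem \ref{main}}\label{secProof}

\begin{proof}
By Proposition~\ref{equiv} it is enough to test (i). Fix any vertex $r$, and define a Bradley--Terry model $B=(b_{xy})$ by
\begin{equation}\label{cand}
a(x)=\frac{p_{xr}}{p_{rx}},\qquad b_{xy}=\frac{a(x)}{a(x)+a(y)}.
\end{equation}
The tester draws $k=\lceil1/\eps\rceil$ independent uniform pairs $\{x,y\}$, and accepts if and only if $p_{xy}=b_{xy}$ for each of them. A pair costs three queries, namely $p_{xy}$, $p_{xr}$ and $p_{yr}$.

If $P$ is a Bradley--Terry model with scores $s$, then $a(x)=s(x)/s(r)$ for all $x$. Hence $B=P$, and the tester accepts.

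If $P$ is $\eps$-far from (i), then $\sum_{\{x,y\}}|p_{xy}-b_{xy}|\ge\eps n^2$, because $B$ satisfies (i). Each term is at most $1$, so $P$ and $B$ differ on a proportion $\delta\ge2\eps$ of the $\binom n2$ pairs. The tester therefore accepts with probability $(1-\delta)^k\le e^{-2}<1/3$.
\end{proof}

{\bf Remark 1:} The proof uses only the number of pairs on which $P$ and $B$ differ. It therefore also gives the Hamming distance version of the theorem \cite[Remark 2]{GT}. If the threshold $\eps n^2$ is replaced by $\eps\binom n2$, as it is in the proof in \cite{GT}, then $\delta\ge\eps$, and the sample size $k=\lceil-\log_{1-\eps}3\rceil$ used there suffices here too.

\medskip
{\bf Remark 2:} The correctness of the original algorithm, which samples uniform triangles, follows as well. Indeed, $p_{xy}\ne b_{xy}$ exactly when $xyr$ is unbalanced, so $B$ is the tournament produced by the repair in \cite[Lemma 3.2]{GT}. As $r$ was arbitrary, \emph{every} vertex of an $\eps$-far tournament lies in at least $\eps n^2$ unbalanced triangles. This is why there is no need to find a good vertex by averaging.

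\section{Weights $0$ and $1$}\label{secBoundary}

We now let all stochastic tournaments have weights in $[0,1]$. Proposition~\ref{equiv} then fails: a transitive tournament with weights $0$ and $1$ satisfies (iii) but not (i).

Moreover, $O(1/\eps)$ random triangles no longer suffice to test (i) or (iii), as a construction of Fox and Sudakov \cite[Section 1]{FS} shows. Take $m$ disjoint cyclic triangles with weight $1$ on each arc, and let earlier triangles beat later ones with probability $1$. Balancing one of these triangles requires lowering one of its weights to $1/2$ or less, so the tournament is $\eps$-far from (i) and (iii) for $\eps=1/(18m)$. Yet the proportion of unbalanced triangles is $m/\binom{3m}{3}=O(\eps^2)$.

Easy testability survives nevertheless. For (iii) we use several random roots in place of one. Random roots are familiar from the pivoting algorithm of Ailon, Charikar and Newman \cite{ACN}, and the bound \eqref{tau} below is a weighted analogue of \cite[Lemma 1.3]{FS}, which is also proved by pivoting.

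\begin{proposition}\label{boundary}
With weights in $[0,1]$, condition (i) has a one-sided $\eps$-tester making $O(1/\eps)$ queries, and each of (ii)--(iv) has one making $O(1/\eps^2)$ queries.
\end{proposition}

\begin{proof}
(i): In \eqref{cand}, put $a(x)=1$ whenever $p_{xr}\in\{0,1\}$. This case never arises if $P$ is a Bradley--Terry model, and $B$ is still such a model for every $P$. So the analysis in Section~\ref{secProof} is unchanged.

\medskip
(ii) and (iv): By changing at most $n-1$ weights we can arrange that some vertex $r$ has $p_{ry}=0$ for all $y\ne r$. Then (iv) holds, and so does (ii), with $\pi$ concentrated on $r$. Hence for $n\ge1/\eps$ no input is $\eps$-far, and we accept. For $n<1/\eps$ we read all the weights and decide exactly.

\medskip
(iii): Let $P$ be $\eps$-far from (iii), and let $\tau$ be the probability that three independent uniform vertices form an unbalanced triangle. It suffices to prove that
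\begin{equation}\label{tau}
\tau\ge\eps^2/2,
\end{equation}
for then checking $\lceil4/\eps^2\rceil$ such triangles is a one-sided $\eps$-tester.

Clearing fractions in \eqref{cand} gives
\begin{equation}\label{cleared}
b_{xy}=\frac{p_{xr}p_{ry}}{p_{xr}p_{ry}+p_{yr}p_{rx}}.
\end{equation}
Say that $r$ \emph{decides} the pair $x,y$ if this denominator is non-zero, that is, unless $p_{xr}=p_{yr}\in\{0,1\}$. If $r$ decides $x,y$ and $xyr$ is balanced, then \eqref{cleared} equals $p_{xy}$. Given roots $r_1,\dots,r_t$, define $b_{xy}$ by \eqref{cleared} using the first root that decides $x,y$, and put $b_{xy}=1/2$ if there is none.

We claim that $B$ satisfies (iii). Given a triangle $xyz$, let $r$ be the first root that decides one of its pairs; if there is none, all its weights in $B$ are $1/2$. If $r$ decides all three pairs, then $b_{xy}b_{yz}b_{zx}=b_{xz}b_{zy}b_{yx}$ by substituting \eqref{cleared}. Otherwise we may assume that $p_{xr}=p_{yr}=c\in\{0,1\}$ and $p_{zr}\ne c$. Then $b_{xz}=b_{yz}=c$, and both products vanish. This proves the claim.

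Now choose $x,y,r_1,\dots,r_t$ independently and uniformly, and call this list $v_1,\dots,v_{t+2}$. Call indices $i\neq j$ \emph{twins} if no $v_l$ with $l\notin\{i,j\}$ decides $v_i,v_j$. If $j$ and $l$ are distinct twins of $i$, then
\[
p_{v_iv_j}=p_{v_lv_j}=1-p_{v_jv_l}=1-p_{v_iv_l}\in\{0,1\},
\]
so one of $p_{v_iv_j},p_{v_iv_l}$ is $0$ and the other is $1$. Thus no index has three twins. By symmetry, the indices $1$ and $2$ are twins with probability at most $2/(t+1)$.

If $p_{xy}\ne b_{xy}$, then either $1$ and $2$ are twins or some triangle $xyr_i$ is unbalanced. On the other hand, for every choice of roots, the claim shows that $P$ and $B$ differ on at least $2\eps n^2$ ordered pairs. Therefore
\[
2\eps\le\Pr[p_{xy}\ne b_{xy}]\le\frac2{t+1}+t\tau .
\]
Taking $t=\lfloor2/\eps\rfloor$ gives $t\tau\ge\eps$, and \eqref{tau} follows.
\end{proof}

\section{Open Problems}

Our proof relies on a vertex that is compared with all the others. It therefore does not address the questions in \cite[Section 6]{GT} about general directed graphs. For tournaments, the example in Section~\ref{secBoundary} shows that \eqref{tau} is sharp up to a constant factor. This limits only the testers that sample independent uniform triangles, and we do not know the answer to the following.

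\begin{problem}
With weights in $[0,1]$, does condition (iii) have a one-sided $\eps$-tester making $O(1/\eps)$ queries?
\end{problem}

\end{document}
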